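\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bE}{\boldsymbol{E}}

\begin{document}
\title{A Short Proof of the Phase Diagrams of Delay and Amplitude Estimation
for a Rectangular Pulse in White Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav derived the free energy associated with estimating the delay of an
exponentially narrow rectangular pulse in white Gaussian noise. It has three
phases when the amplitude is known, and five when the amplitude is estimated
too, within a bounded positive interval. We give a short, self--contained proof
of both formulas, with an exponentially small probability of exception. Two
first--moment bounds, neither involving the temperature, determine all the
phases together. The distribution of the maximum of the noise process is not
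needed.
\end{abstract}

\section{Introduction}

A classical way to send a real number over a Gaussian waveform channel is to
let it set the position of a pulse \cite[Chap.\ 8]{WJ65}. A narrower pulse can
be located more precisely, but it also leaves more places where the noise may
imitate it. If the width decays like $e^{-RT}$ in the observation time $T$, the
maximum likelihood (ML) estimator breaks down as soon as $R$ exceeds the
channel capacity $C$. This is the {\it threshold effect}.

Merhav \cite{Merhav10} placed this effect in a phase diagram, whose coordinates
are $R$ and an inverse temperature $\beta$. He divided the delay axis into
cells, and treated the largest correlation in each cell as an energy level of a
system resembling Derrida's {\it random energy model} (REM) \cite{Derrida81}.
His main result is the limiting free energy for a rectangular pulse, first with
a known amplitude and then with an unknown one. The derivation, which is phrased
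in terms of typical values, starts from the Slepian--Shepp distribution of a
cell maximum \cite{Shepp66},\cite{Slepian62}. It separates even cells from odd
ones to gain independence, estimates the population of every energy level, and
optimizes over the amplitude in three ranges of $\beta$.

We know of no published rigorous proof for this model, but there are many for
the REM itself (an early one is \cite{OP84}). One may control the level
populations by their first two moments and then apply Laplace's method
\cite{DW01},\cite[Sec.\ 1.1]{Kistler14},\cite[Chap.\ 5]{MM09}. One may also
bound the free energy from above, separately at high and at low temperature,
and match this bound by counting levels \cite[Chap.\ 1]{Talagrand03} or by a
truncated second moment \cite[Sec.\ 2]{BN01}. For orthogonal signals at the
temperature of the true posterior, a very short argument appears in
\cite[Sec.\ 1.4]{Miolane18}. These proofs concern independent Gaussian
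energies, and cell maxima are neither independent nor Gaussian. The shortest
route they suggest still calls for a theorem on Gaussian suprema, followed by
the case analysis over the amplitude.

In this paper, we prove the formulas of \cite{Merhav10} directly. They appear
below as (\ref{psia3}), (\ref{psi3}), (\ref{psia5}) and (\ref{psi5}). They are
proved for the rectangular pulse, for all $\beta\ge0$ and $R\ge0$, and for every
compact interval of non--negative amplitudes that has positive length and
contains the true one. The main idea is to weight each cell by the exponential
of its {\it squared} energy. A single application of Markov's inequality to the
sum of these weights gives the sharp upper bound in every phase, with no use of
independence between cells. A single union bound gives the lower bound. Both
bounds apply to all non--decreasing functions of the energy at once, and
integrating out the amplitude only changes this function. There is no variance
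computation, no Laplace approximation over energy levels, and no appeal to the
theory of Gaussian suprema. The phases emerge at the very end, from the sign of
one derivative.

The variational formula that we reach is Derrida's, in the form used in
\cite{Merhav10}, and the individual tools are familiar. Fractional moments are
routine in disordered systems, and integrability of the exponential of a
fraction of a rate function is a known device in large deviations
\cite[Sec.\ 5.1]{DZ98}. Our union bound is that of the coupon collector. It
amounts to a bound on uniform spacings, which were applied to finer questions on
the REM in \cite{KP04}. Decompositions of the noise process into Brownian pieces
are classical as well (see \cite{PT15}). What we offer is the way in which these
tools are combined.

The rest of the paper is arranged as follows. Section \ref{bcgd} fixes the
model. Section \ref{delay} contains the entire probabilistic argument and the
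three--phase diagram. Section \ref{joint} deduces the five--phase diagram, and
Section \ref{conc} concludes.

\section{Background}
\label{bcgd}

The model is that of \cite{Merhav10}. The receiver observes
\begin{equation}
r(t)=s(t-mT)+n(t),\qquad |t|\le T/2,\qquad |m|\le M,
\end{equation}
where $0<M<1/2$ and $n(t)$ is white Gaussian noise of spectral density $N_0/2$.
The pulse $s(t)$ equals $\sqrt{PT/\Delta}$ for $|t|\le\Delta/2$ and vanishes
elsewhere, and its width is $\Delta=\Delta_0e^{-RT}$. The constants
$P,N_0,\Delta_0>0$ and $R\ge0$ are fixed, $C=P/N_0$, and the true delay is
$m=0$. We let $T\to\infty$ through values for which $K=2MT/\Delta$ is an even
integer. Note that $(\ln K)/T\to R$.

We measure delays in pulse widths, $\theta=mT/\Delta$, and cover their range by
the cells $I_0=[-1,1]$, $I_i=[i,i+1]$ and $I_{-i}=[-i-1,-i]$, for
$1\le i\le K/2-1$. The energy levels and the partition function are
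\begin{equation}
\epsilon_i=\max_{\theta\in I_i}\int_{-T/2}^{T/2} r(t)s(t-\theta\Delta)\,\dd t,
\qquad
Z(\beta,R)=\sum_ie^{\beta\epsilon_i},\qquad \beta\ge 0.
\end{equation}
The {\it anomalous} part, $Z_a(\beta,R)$, is the same sum over the $K-2$ cells
with $i\ne0$. Our goal is to find
\begin{equation}
\label{limits}
\psi(\beta,R)=\lim_{T\to\infty}\frac{\ln Z(\beta,R)}{T},\qquad
\psi_a(\beta,R)=\lim_{T\to\infty}\frac{\ln Z_a(\beta,R)}{T}.
\end{equation}
We say that an event holds {\it typically} if, for some $c>0$ and all large $T$,
it fails with probability at most $e^{-cT}$. Limits of random variables are
meant in the corresponding sense: $A_T\to a$ if, for every $\eta>0$, typically
$|A_T-a|\le\eta$. The existence of the limits (\ref{limits}) is part of what we
prove.

With the noise extended to the whole line,
$B(u)=\sqrt{2/(N_0\Delta)}\int_0^{u\Delta}n(t)\,\dd t$ is a standard two--sided
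Brownian motion. For large $T$, all shifted pulses fit in the observation
interval, and the normalized energies are
\begin{equation}
\label{xi}
x_i=\frac{\epsilon_i}{PT}
=\max_{\theta\in I_i}\left\{[1-|\theta|]_++\frac{X(\theta)}{\sqrt{2CT}}\right\},
\qquad X(\theta)=B(\theta+\tfrac12)-B(\theta-\tfrac12),
\end{equation}
where $[x]_+=\max\{x,0\}$. The process $X$ is stationary, and its values at the
integers are independent standard Gaussian variables. The signal term
$[1-|\theta|]_+$ vanishes on $I_i$ for $i\ne0$. Finally, we write
\begin{equation}
b=\frac{\beta N_0}{2},\qquad q=\sqrt{\frac RC},\qquad
\beta_c(R)=\frac{2q}{N_0},
\end{equation}
so that $\beta P=2Cb$ and $R=Cq^2$.

\section{An Elementary Perspective on the Threshold Effect}
\label{delay}

We need just one fact about a single cell, namely, that
$Y=[\max_{0\le\theta\le1}X(\theta)]_+$ satisfies
\begin{equation}
\label{moment}
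\bE\{e^{\gamma Y^2/2}\}<\infty,\qquad 0<\gamma<1.
\end{equation}
To see this, cut the window $[\theta-\frac12,\theta+\frac12]$ at the point
$\frac12$. This gives $X(\theta)=B_1(\theta)+B_2(1-\theta)$, where
$B_1(t)=B(\frac12+t)-B(\frac12)$ and $B_2(t)=B(\frac12)-B(\frac12-t)$ are
independent Brownian motions. Fix $y>0$ and let
$U_j=\sup_{t\ge0}[yB_j(t)-y^2t/2]$. The continuous martingale
$e^{yB_j(t)-y^2t/2}$ starts at $1$ and tends to $0$, so by optional stopping, it
reaches $e^u>1$ with probability $e^{-u}$. Thus $U_1$ and $U_2$ are independent
exponential variables of mean one. Since $yX(\theta)-y^2/2\le U_1+U_2$ for all
$\theta\in[0,1]$,
\begin{equation}
\Pr\{Y>y\}\le\Pr\{U_1+U_2>y^2/2\}=(1+y^2/2)e^{-y^2/2},
\end{equation}
and (\ref{moment}) follows.

The central cell is now immediate. By (\ref{xi}), $\sqrt{2CT}(x_0-1)$ lies
between $X(0)$ and $\max_{|\theta|\le1}X(\theta)$, and so by (\ref{moment}),
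\begin{equation}
\label{center}
x_0\to1.
\end{equation}

For the other cells, fix $R_+>R$ and $0\le R_-<R$ (take $R_-=0$ if $R=0$). We
claim that, typically,
\begin{equation}
\label{upper}
S=\sum_{i\ne0}e^{CT[x_i]_+^2}\le e^{R_+T}
\end{equation}
and
\begin{equation}
\label{lower}
\#\{i\ne0:~x_i\ge x\}\ge e^{(R_--Cx^2)T}
\qquad\mbox{for all }0\le x\le\sqrt{R_-/C}.
\end{equation}

For (\ref{upper}), choose $\gamma\in(R/R_+,1)$. Each term of $S$ is distributed
as $e^{Y^2/2}$, and $(\sum_i a_i)^\gamma\le\sum_i a_i^\gamma$ for $a_i\ge0$.
Markov's inequality therefore gives
\begin{equation}
\Pr\{S>e^{R_+T}\}\le e^{-\gamma R_+T}\bE\{S^\gamma\}
\le Ke^{-\gamma R_+T}\bE\{e^{\gamma Y^2/2}\},
\end{equation}
which is exponentially small.

For (\ref{lower}), note that $i\in I_i$, and so $x_i\ge X(i)/\sqrt{2CT}$. Let
$R>0$.\footnote{If $R=0$, then (\ref{lower}) only asks for one non--negative
$x_i$. This fails with probability at most $2^{-(K-2)}$, where
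$K=2MT/\Delta_0$.} Divide the real line into $L=\lfloor(K-2)/T^2\rfloor$
intervals of equal standard Gaussian probability. The probability that some
interval contains none of the $X(i)$, $i\ne0$, is at most
$L(1-1/L)^{K-2}\le Ke^{-T^2}$. When all of them are occupied, every half--line
$[y,\infty)$ contains at least $\lfloor LQ(y)\rfloor$ of these samples, $Q$ being
the Gaussian tail function. Put $y=x\sqrt{2CT}$. Integrating the Gaussian
density over $[y,y+1]$ shows that
\begin{equation}
LQ(y)\ge\frac{L}{\sqrt{2\pi}}\,e^{-(y+1)^2/2}=e^{(R-Cx^2)T-o(T)},
\end{equation}
uniformly in $0\le x\le\sqrt{R_-/C}$. For large $T$, this exceeds
$2e^{(R_--Cx^2)T}\ge e^{(R_--Cx^2)T}+1$, which proves (\ref{lower}).

The rest of the proof is deterministic. For a non--decreasing function
$h:\mathbb{R}\to\mathbb{R}$, define
\begin{equation}
\label{Psi}
\Psi(h,R)=\sup_{0\le x\le\sqrt{R/C}}\,[R-Cx^2+h(x)].
\end{equation}
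This quantity increases with $R$, and it is continuous in $R$ if $h$ is
continuous. Whenever (\ref{upper}) and (\ref{lower}) hold, we have, {\it for
all non--decreasing $h$ simultaneously},
\begin{equation}
\label{sandwich}
\Psi(h,R_-)\le\frac1T\ln\sum_{i\ne0}e^{Th(x_i)}\le\Psi(h,R_+).
\end{equation}
For the left inequality, keep only the terms with $x_i\ge x$ and use
(\ref{lower}). For the right one, observe that no term of $S$ exceeds
$e^{R_+T}$, so that $[x_i]_+\le\sqrt{R_+/C}$. The definition (\ref{Psi}) then
gives
\begin{equation}
\label{termwise}
e^{Th(x_i)}\le e^{Th([x_i]_+)}\le e^{T[\Psi(h,R_+)-R_+]}\cdot e^{CT[x_i]_+^2},
\end{equation}
and it remains to sum over $i\ne 0$ and use (\ref{upper}) once more.

Now take $h(x)=\beta Px$, and let $R_\pm\to R$ in (\ref{sandwich}). The parabola
in (\ref{Psi}) is maximized at $x_*=\min\{b,q\}$, and we obtain
\begin{equation}
\label{psia3}
\psi_a(\beta,R)=\begin{cases}
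R+\beta^2N_0P/4 & \beta\le\beta_c(R)\\
\beta\sqrt{N_0PR} & \beta\ge\beta_c(R).
\end{cases}
\end{equation}
By (\ref{center}), $\psi=\max\{\beta P,\psi_a\}$. As $\psi_a$ increases with
$R$, it suffices to exhibit the rate at which $\psi_a=\beta P$. For $b\ge1$, it
is $R=C$, on the second line of (\ref{psia3}). For $b\le1$, it is
$R=C(2b-b^2)\ge Cb^2$, on the first line. Hence
\begin{equation}
\label{psi3}
\psi(\beta,R)=\begin{cases}
\beta P & \{\beta\le\frac{2}{N_0},~R\le P(\beta-\frac{\beta^2N_0}{4})\}
\cup\{\beta\ge\frac{2}{N_0},~R\le C\}\\
\beta\sqrt{N_0PR} & R\ge C,~\beta\ge\beta_c(R)\\
R+\beta^2N_0P/4 & \mbox{elsewhere.}
\end{cases}
\end{equation}
These are the ordered, glassy and paramagnetic phases, respectively. Equations
(\ref{psia3}) and (\ref{psi3}) are eqs.\ (58) and (61) of \cite{Merhav10}, with
the borders of the regions listed there filled in by continuity.

The same bounds identify the dominant cells. Let $\beta,R>0$ and $0<\eta<x_*$.
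Apply the argument of (\ref{termwise}) only to the cells with $|x_i-x_*|>\eta$,
restricting the supremum to $|x-x_*|\ge\eta$. Since the parabola has a unique
maximizer, taking $R_+$ close to $R$ shows that these cells typically carry an
exponentially small fraction of $Z_a$. Each remaining cell contributes
$e^{\beta PTx_*}$ up to a factor of $e^{\beta PT\eta}$, so the exponential rate
of their number is $R-Cx_*^2$, up to $O(\eta)$. This entropy is positive for
$\beta<\beta_c(R)$ and zero otherwise.

\subsubsection*{Some Extensions}

The rectangular shape was needed only for (\ref{moment}). Let
$s(t)=\sqrt{PT/\Delta}\,p(t/\Delta)$, where $p$ is a fixed unit--energy pulse
supported on $[-\frac12,\frac12]$, and assume that
$X(\theta)=\int p(u-\theta)\,\dd B(u)$ has continuous paths. The $X(i)$ are
still independent standard Gaussians. The signal term still peaks at the value
$1$ at $\theta=0$, and vanishes for $|\theta|\ge1$. In this generality we rely,
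as does \cite{Merhav10}, on the following theorem \cite{MS72}: a centered,
separable Gaussian process with bounded paths and maximal variance one satisfies
$y^{-2}\ln\Pr\{\sup X>y\}\to-\frac12$ as $y\to\infty$. This yields
(\ref{moment}), so the formulas of this section and of the next hold for such
pulses too.

Suppose next that the receiver correlates with a different pulse of this kind,
of width $\Delta_0e^{-\tilde RT}$, and that the cells are defined by this width.
Let $\rho$ be the limit of the largest cross--correlation of the two pulses,
divided by $PT$. If $\tilde R\le R$, the signal term is confined to the central
cell, and $x_0\to\rho$. If $\tilde R>R$, the signal term tends to zero uniformly
by the Cauchy--Schwarz inequality, so $\rho=0$ and the signal shifts each $x_i$
by $o(1)$. In both cases the free energy of delay estimation is
$\max\{\rho\beta P,\psi_a(\beta,\tilde R)\}$. For $\rho>0$, the triple point
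moves to $(\tilde R,\beta)=(\rho^2C,2\rho/N_0)$.

\section{Joint Estimation of Amplitude and Delay}
\label{joint}

Let now $r(t)=\alpha s(t-mT)+n(t)$, where $\alpha$ is only known to lie in an
interval $[\alpha_{\min},\alpha_{\max}]$ of positive length, with
$0\le\alpha_{\min}\le1\le\alpha_{\max}<\infty$. The true values are $\alpha=1$
and $m=0$, so the $x_i$ are unchanged. The partition function of
\cite[Sec.\ 4]{Merhav10} is
\begin{equation}
Z(\beta,R)=\int_{\alpha_{\min}}^{\alpha_{\max}}\dd\alpha
\sum_ie^{\beta(\alpha\epsilon_i-\alpha^2PT/2)}=\sum_ie^{Th_T(x_i)},
\end{equation}
where
\begin{equation}
h_T(x)=\frac1T\ln\int_{\alpha_{\min}}^{\alpha_{\max}}
e^{\beta PT(\alpha x-\alpha^2/2)}\,\dd\alpha.
\end{equation}
We redefine $Z_a$, $\psi$ and $\psi_a$ accordingly. Since $\alpha\ge0$, the
function $h_T$ is non--decreasing, and so (\ref{sandwich}) already covers it.

The integrand is largest at $\alpha(x)$, the point of
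$[\alpha_{\min},\alpha_{\max}]$ nearest to $x$. Put
\begin{equation}
h(x)=\beta P\left[\alpha(x)x-\alpha(x)^2/2\right],
\qquad\mbox{so that}\qquad h'(x)=\beta P\alpha(x).
\end{equation}
Bound the integral from above by means of the maximum of the integrand, and from
below by retaining an interval of length $1/T$ that contains $\alpha(x)$. For
large $T$, this gives\footnote{For $\beta>0$, the upper bound may be replaced by
$\sqrt{2\pi/(\beta PT)}$, because
$(\alpha-x)^2\ge(\alpha(x)-x)^2+(\alpha-\alpha(x))^2$ on the interval. The proof
then covers $\alpha_{\max}=\infty$ as well.}
\begin{equation}
\frac1T\,e^{-\beta P(|x-\alpha(x)|+1)}\le e^{T[h_T(x)-h(x)]}
\le\alpha_{\max}-\alpha_{\min}.
\end{equation}
Thus $h_T\to h$ uniformly on bounded sets. By (\ref{sandwich}) and
(\ref{center}), and since $h(1)=\beta P/2$,
\begin{equation}
\label{variational}
\psi_a(\beta,R)=\max_{0\le x\le q}[R-Cx^2+h(x)],\qquad
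\psi(\beta,R)=\max\{\beta P/2,\psi_a(\beta,R)\}.
\end{equation}

The expression in brackets has derivative $2C[b\alpha(x)-x]$. Let
$\alpha_\beta=\alpha_{\min}$ if $b\le1$, and $\alpha_\beta=\alpha_{\max}$ if
$b>1$. The derivative is non--negative for $0\le x\le b\alpha_\beta$ and
non--positive beyond. For $b\le1$, this follows from
$\alpha_{\min}\le\alpha(x)\le\max\{\alpha_{\min},x\}$, and for $b>1$, from
$\min\{\alpha_{\max},x\}\le\alpha(x)\le\alpha_{\max}$. The maximum is therefore
attained at
\begin{equation}
x_*=\min\{b\alpha_\beta,q\}.
\end{equation}
If $q<b\alpha_\beta$, then $\psi_a=h(q)$. This gives three glassy phases,
according as $\alpha(q)$ equals $\alpha_{\min}$, $q$ or $\alpha_{\max}$.
Otherwise, $\alpha(x_*)=\alpha_\beta$ and $\psi_a=R+Cb(b-1)\alpha_\beta^2$, which
gives two paramagnetic phases. In the original variables,
\begin{equation}
\label{psia5}
\psi_a(\beta,R)=\begin{cases}
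\beta\big(\alpha_{\min}\sqrt{N_0PR}-\frac{\alpha_{\min}^2P}{2}\big)
 & R\le\alpha_{\min}^2C,~\beta\alpha_{\min}>\beta_c(R)\\[3pt]
\frac{\beta N_0R}{2}
 & \alpha_{\min}^2C\le R\le\alpha_{\max}^2C,~\beta>\frac{2}{N_0}\\[3pt]
\beta\big(\alpha_{\max}\sqrt{N_0PR}-\frac{\alpha_{\max}^2P}{2}\big)
 & R\ge\alpha_{\max}^2C,~\beta\alpha_{\max}>\beta_c(R)\\[3pt]
R+\frac{\beta\alpha_{\min}^2P}{4}(\beta N_0-2)
 & \beta\le\frac{2}{N_0},~\beta\alpha_{\min}\le\beta_c(R)\\[3pt]
R+\frac{\beta\alpha_{\max}^2P}{4}(\beta N_0-2)
 & \beta>\frac{2}{N_0},~\beta\alpha_{\max}\le\beta_c(R).
\end{cases}
\end{equation}
As before, it remains to exhibit the rate at which $\psi_a=\beta P/2$. For
$b>1$, it is $R=C$, on the second line. For $b\le1$, it is
\begin{equation}
R_\beta=Cb\left[1+(1-b)\alpha_{\min}^2\right]
=\frac P2\left[\beta(1+\alpha_{\min}^2)-\frac{\beta^2N_0\alpha_{\min}^2}{2}\right],
\end{equation}
on the fourth line, which applies because
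$R_\beta\ge Cb\ge Cb^2\alpha_{\min}^2$. We conclude that
\begin{equation}
\label{psi5}
\psi(\beta,R)=\begin{cases}
\frac{\beta P}{2}
 & \{R\le C,~\beta>\frac{2}{N_0}\}\cup\{R\le R_\beta,~\beta\le\frac{2}{N_0}\}\\[3pt]
\frac{\beta N_0R}{2}
 & C\le R\le\alpha_{\max}^2C,~\beta>\frac{2}{N_0}\\[3pt]
\beta\big(\alpha_{\max}\sqrt{N_0PR}-\frac{\alpha_{\max}^2P}{2}\big)
 & R\ge\alpha_{\max}^2C,~\beta\alpha_{\max}>\beta_c(R)\\[3pt]
R+\frac{\beta\alpha_{\min}^2P}{4}(\beta N_0-2)
 & R\ge R_\beta,~\beta\le\frac{2}{N_0}\\[3pt]
R+\frac{\beta\alpha_{\max}^2P}{4}(\beta N_0-2)
 & \beta>\frac{2}{N_0},~\beta\alpha_{\max}\le\beta_c(R).
\end{cases}
\end{equation}
Equations (\ref{psia5}) and (\ref{psi5}) are the two five--phase formulas of
\cite[Sec.\ 4]{Merhav10}. The normalization of the mean of $\alpha^2$ imposed
there was not needed.

\subsubsection*{Discussion}

The threshold of the ML estimator follows without interchanging the limits
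$T\to\infty$ and $\beta\to\infty$. By (\ref{upper}) and (\ref{lower}),
$\max_{i\ne0}x_i$ typically lies between $\sqrt{R_-/C}$ and $\sqrt{R_+/C}$. It
therefore tends to $q$, whereas $x_0\to1$. The delay estimate $\hat m$ maximizes
the correlation, so typically $|\hat m|\le\Delta/T$ if $R<C$, and
$|\hat m|>\Delta/T$ if $R>C$. The amplitude estimate is
$\hat\alpha=\alpha(\max_ix_i)$, and hence
\begin{equation}
\hat\alpha\to\min\left\{\alpha_{\max},\max\{1,\sqrt{R/C}\}\right\}.
\end{equation}
This confirms the observation of \cite{Merhav10} that the amplitude estimate has
a deterministic limit even when the delay estimate is anomalous.

\section{Summary and Conclusion}
\label{conc}

Both phase diagrams were obtained from the three estimates (\ref{center}),
(\ref{upper}) and (\ref{lower}), by way of the deterministic inequality
(\ref{sandwich}). For the rectangular pulse, these estimates required only
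optional stopping, Markov's inequality and a union bound. None of them involves
the temperature or the amplitude interval. By the Borel--Cantelli lemma, for
fixed $R$ and along any sequence of admissible times with $T_k/\ln k\to\infty$,
the four formulas therefore also hold almost surely, for all temperatures and
all admissible amplitude intervals at once.

\end{document}
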